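\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}
\def\One{\mathbf 1}\def\M{\mathcal M}\def\N{\mathcal N}\def\T{\mathcal T}
\def\A{\mathcal A}\def\D{\mathcal D}\def\G{\mathcal G}\def\K{\mathcal K}\def\LL{\mathcal L}
\def\av{\overline{\mathrm{av}}\,}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{Persistent Memory of the Initialization in Online Quantile Regression: Non-Synchronization, Exact Dimension and Algorithmic Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth, strongly convex loss, two runs of stochastic gradient descent that share the data and a small constant learning rate $\gamma$ merge geometrically fast. We show that this fails for stochastic subgradient descent (SSGD) in quantile regression. With $k\ge2$ continuous covariates, runs started at distinct points, however close, keep an average distance of order $\gamma$. For fully supported designs with an intercept, we then condition the stationary iterate on the entire data history and on its intercept modulo $\gamma$. For every learning rate and quantile level, the resulting law is a point mass if $k=1$ and has Hausdorff dimension exactly $k-1$ if $k\ge2$. In the latter case SSGD has no causal representation. When $\gamma k$ has a positive limit, the effect is of first order for inference. For Gaussian designs we prove a joint central limit theorem for suffix averages computed from the same data, and identify the share of their variance that is due to the starting point. In median regression with standard normal errors, this part makes up at least $8/\pi^2$ of the excess over the offline variance. Averaging many runs on the same data removes it. The remaining variance is below $\pi/(\pi-2)$ for every limit of $\gamma k$, whereas the variance of a single run is unbounded.
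\end{abstract}

\section{Introduction}

Quantile regression \citep{KB} can be fitted to a data stream by stochastic subgradient descent (SSGD), which reads each observation once and stores one vector. Confidence intervals are available for decaying learning rates \citep{Lee} and, through the recent work of \citet{Wei}, for constant ones. The latter approach discards an initial part of the trajectory in order to remove the influence of the starting point. A user would then expect the reported estimate to be determined by the data. This paper asks whether it is.

For smooth and strongly convex losses the answer is yes. With a small constant learning rate, two runs driven by the same observations $\xi_1,\xi_2,\ldots$ approach each other at a geometric rate \citep{DDB,LLRW}. This property is known as geometric moment contraction \citep{WS}; see also \citet{DF}. It produces a stationary solution in the causal form
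\begin{equation}\label{causal}
\beta_t=G(\xi_t,\xi_{t-1},\ldots),
\end{equation}
on which the dependence theory of \citet{Wu} is built. \citet{Wei} note that the check loss violates the Lipschitz condition behind this argument. They prove instead a bound on the distance to the target in which the initial error decays geometrically. Such a bound does not compare two runs. It leaves open whether contraction and \eqref{causal} hold, and whether their failure would matter for inference.

The subgradient of the check loss depends on the parameter only through the sign of a residual. Two nearby runs therefore move in parallel until an observation falls between their fitted values, and at that moment their difference jumps by a full step. Small differences last a long time but are rarely created. We show that the balance between these effects is decided by the number of continuous covariates.

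The closest mathematical precedent is due to \citet{GK}, who studied random double rotations of a torus. They showed that synchronization can occur on the circle and cannot occur in higher dimensions. Their criterion is the integrability of the reciprocal of the probability that two points are separated. The same mechanism drives Theorem~\ref{thm1} and the case $k=1$ of Theorem~\ref{thm2}, although here the state space is not compact and the difference of two runs is not a Markov chain. The mechanism also suggests the dimension $k-1$, but it yields only a lower bound. The upper bound needs a different argument, for which we know no precedent. Dimension formulas for smooth random maps are expressed through Lyapunov exponents \citep{LY}. They do not apply to SSGD, whose update is discontinuous and has derivative equal to the identity almost everywhere.

In optimization, \citet{Bas} and \citet{Ahn} construct worst-case nonsmooth losses on which gradient methods are unstable. Our results concern ordinary regression models, including the simulation design of \citet{Wei}. The high-dimensional analysis uses the standard reduction of online algorithms to a few summary statistics \citep{SS,BGJ}. For two runs, the limiting equations have a synchronized equilibrium as well as an unsynchronized one. Ruling out the first requires estimates below the scale of that limit.

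\textit{Contributions.}
\textbf{(1)} Under finite moments, we prove that SSGD does not synchronize once two covariates are continuous, and that the lasting discrepancy has the exact order $\gamma$ (Section~\ref{sec2}).
\textbf{(2)} We show that the law of the stationary iterate given the data has dimension exactly $k-1$, which settles when a causal representation exists for the designs considered (Section~\ref{sec3}).
\textbf{(3)} When $\gamma k\to\eta>0$, we derive the joint limit law of suffix averages that share their data. This splits their variance into a part due to the data and a part due to the starting point, and gives shorter confidence intervals from the same observations (Section~\ref{sec4}). At the parameters of the largest experiment of \citet{Wei}, the second part is $31\%$ of the limiting variance (Section~\ref{sec5}).

\textit{Notation.}
We write $|\cdot|$ for the Euclidean norm, $B(\beta,r)$ for an open ball, and $Z$ for a standard normal variable. For a real sequence, $\av a_t=\limsup_{n\to\infty}n^{-1}\sum_{t=0}^{n-1}a_t$. The relation $X\asymp_\PP a$ means that $X/a$ and $a/X$ are both bounded in probability in the limit considered. The positive constants $c$ and $C$ may change between occurrences. All recursions are in exact arithmetic.

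\section{Two Runs on the Same Data}\label{sec2}

This section describes the difference between two runs and determines its long-run size.

\subsection{The Difference Recursion}

Let $\xi_t=(y_t,x_t)$ be i.i.d.\ copies of $\xi=(y,x)\in\RR\times\RR^d$, where $y=x^\top\beta^*+\epsilon$ and $\PP(\epsilon\le0\mid x)=\tau\in(0,1)$. With learning rate $\gamma>0$, SSGD is the recursion
\begin{equation}\label{ssgd}
\beta_t=\T_{\xi_t}(\beta_{t-1}),\qquad \T_\xi(\beta)=\beta+\gamma x\big(\tau-\One\{y<x^\top\beta\}\big).
\end{equation}
Let $\beta_t'$ be a second run on the same data, and put $z_t=\beta_t-\beta_t'$. Then
\begin{equation}\label{diff}
z_t=z_{t-1}-\gamma\chi_tx_t,\qquad
\chi_t=\One\{y_t<x_t^\top\beta_{t-1}\}-\One\{y_t<x_t^\top\beta'_{t-1}\}.
\end{equation}
We say that $\xi_t$ \emph{separates} the runs if $\chi_t\ne0$.

\subsection{Failure of Synchronization under Finite Moments}

\begin{assumption}[Conditional density]\label{as1}
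Given $x$, the error $\epsilon$ has a density that is at most $\M_f$ everywhere and at least $f_0$ on $[-r_0,r_0]$, for constants $\M_f,f_0,r_0>0$.
\end{assumption}

\begin{assumption}[Covariates]\label{as2}
We have $\EE|x|^3<\infty$, and $\EE[xx^\top]$ is positive definite. Some subvector $w$ of $k\ge1$ coordinates of $x$ has a conditional density, given the other coordinates, that is bounded by a constant $\M_w$.
\end{assumption}

Apart from the density of $w$, these conditions follow from those of \citet{Wei}. The other coordinates may include an intercept and dummy variables. Let $v_t\in\RR^k$ be the part of $z_t$ that corresponds to $w$.

\begin{theorem}[Non-synchronization of SSGD]\label{thm1}
Suppose that Assumptions~\ref{as1}--\ref{as2} hold, and fix $\gamma>0$ and $\beta_0\ne\beta_0'$. Then $\sum_t\EE|z_t|=\infty$. If $k\ge2$, then for every $\delta\in(0,1]$,
\[
\av\EE|z_t|\le C\gamma,\qquad \av\PP(|v_t|\le\delta\gamma)\le C(\delta^{k-1}+\gamma),
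\]
where $C$ does not depend on $(\gamma,\delta,\beta_0,\beta_0')$.
\end{theorem}

The first claim excludes contraction at any summable rate. For $k\ge2$ and small $\gamma$, the other two place the long-run average of $\EE|z_t|$ between $c\gamma$ and $C\gamma$, whatever the initial difference. This is compatible with the theorems of \citet{Wei}. In fixed dimension, a discrepancy of order $\gamma$ is hidden by the fluctuations of order $\sqrt\gamma$ around $\beta^*$.

\section{Distribution of the Iterate Given the Data}\label{sec3}

We next ask how much of the iterate the data do determine. The results of this section hold for every $\gamma>0$ and every $\tau\in(0,1)$.

\subsection{Exact Dimension and Causal Representation}

\begin{assumption}[Intercept and full support]\label{as3}
We have $x=(1,w^\top)^\top$, and the joint density of $(w,\epsilon)$ is bounded away from zero on each compact subset of $\RR^{k+1}$.
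\end{assumption}

The intercept retains one piece of the initialization for an elementary reason. Its residue modulo $\gamma$, which we call the \emph{phase} $\varphi_t$, advances by $\gamma\tau$ at each step regardless of the data. We set this effect aside by conditioning on the phase.

A \emph{stationary solution} is a strictly stationary sequence $(\beta_t,\xi_t)_{t\in\ZZ}$ that satisfies \eqref{ssgd}, with $\xi_{t+1}$ independent of $(\beta_s,\xi_s)_{s\le t}$. For such a solution define
\[
\G_t=\sigma(\varphi_t,\xi_t,\xi_{t-1},\ldots),\qquad \mu_t=\PP(\beta_t\in\cdot\mid\G_t).
\]
The representation \eqref{causal}, with the phase as an additional argument, holds exactly when $\mu_t$ is a point mass.

\begin{theorem}[Exact dimension given the data]\label{thm2}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold. Stationary solutions exist, and each of them has the following properties.
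\begin{enumerate}
\item[(i)] If $k=1$, then $\mu_0$ is almost surely a point mass. Moreover, any two runs with the same initial phase satisfy $\av\PP(|z_t|>\delta)=0$ for every $\delta>0$.
\item[(ii)] If $k\ge2$, then
\[
\mu_0\big(B(\beta_0,r)\big)\asymp_\PP r^{k-1}\qquad\text{as }r\to0.
\]
Almost surely, $\mu_0$ is carried by a set of Hausdorff dimension $k-1$ and gives no mass to any Borel set of smaller dimension. In particular, $\mu_0$ has no atoms, and $\beta_0$ is not a function of the data and the phase.
\end{enumerate}
\end{theorem}

Given the phase alone, the iterate has a density on a countable union of $k$-dimensional planes. An infinite data history thus removes exactly one of these $k$ dimensions. Simple linear quantile regression has a causal representation because it has only one dimension to lose.

\subsection{Compression of the Initial Law}

The next result is a finite-time counterpart. Draw $\beta_0$ independently of the data, with a fixed intercept and a bounded, compactly supported density for the slopes. Given $\xi_1,\ldots,\xi_n$, the iterate $\beta_n$ has a density $p_n$ with respect to $k$-dimensional Lebesgue measure on the planes of phase $\varphi_n$.

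\begin{proposition}[Linear compression]\label{prop1}
If Assumptions~\ref{as1}--\ref{as3} hold and $k\ge2$, then $p_n(\beta_n)\asymp_\PP n$.
\end{proposition}

A contracting recursion shrinks the volume of a cloud of starting points exponentially fast. SSGD shrinks it by a factor of order $n$, and this order is the same for all $k\ge2$.

\section{Algorithmic Variance and Online Inference}\label{sec4}

In the large-scale coverage experiments of \citet{Wei}, the product $\gamma k$ equals $1$ or $1.5$. We now show that in such a regime the starting point accounts for a fixed fraction of the variance of the suffix average
\[
\beta_n^{\mathrm{SF}}=\frac1m\sum_{t=T_n}^n\beta_t,\qquad m=n-T_n+1 .
\]

\subsection{Joint Limit Law of Suffix Averages}

\begin{assumption}[Gaussian design]\label{as4}
We have $x=(1,w^\top)^\top$ with $w\sim\N(0,I_k)$. The error is independent of $w$ and has a fixed density $f$ that is bounded, continuous and positive. As $k\to\infty$, $\gamma k\to\eta\in(0,\infty)$. In addition, one of the following holds:
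\begin{enumerate}
\item[(a)] $\tau=1/2$ and $f$ is symmetric, with $\eta$ arbitrary;
\item[(b)] $\tau$ is arbitrary, $f$ has two bounded continuous derivatives, and $\eta$ is below a constant $\eta_0(f,\tau)>0$.
\end{enumerate}
\end{assumption}

Let $Z$ be independent of $\epsilon$, and let $b_*\in\RR$ and $s_*>0$ solve
\begin{equation}\label{fix1}
\PP(\epsilon<b_*+\sqrt{s_*}Z)=\tau,\qquad 2s_*a_*=\eta\tau(1-\tau),\qquad\text{where } a_*=\EE f(b_*+\sqrt{s_*}Z).
\end{equation}
Let $\theta_*\in(0,\pi/2)$ solve
\begin{equation}\label{fix2}
D(\theta_*)=2\tau(1-\tau)(1-\cos\theta_*),\qquad
D(\theta)=\frac1\pi\int_0^\theta\EE\exp\Big\{-\frac{(\epsilon-b_*)^2}{s_*(1+\cos t)}\Big\}dt .
\end{equation}
Appendix~\ref{appE} shows that both solutions exist and are unique. It also shows that $s_*$ is the limiting squared norm of the slope error of one run, and that $\theta_*$ is the limiting angle between the slope errors of two runs. Put
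\[
\sigma^2=\frac{\tau(1-\tau)}{a_*^2},\qquad \varrho=1-\cos\theta_*\in(0,1).
\]

\begin{theorem}[Joint CLT for runs that share their data]\label{thm3}
Suppose that Assumption~\ref{as4} holds, and fix $J\ge1$. Run \eqref{ssgd} on the same data from deterministic points $\beta_0^{(1)},\ldots,\beta_0^{(J)}$. Let $m\asymp n$ and
\begin{equation}\label{start}
\frac{\gamma T_n}{\log k+\max_j|\beta_0^{(j)}-\beta^*|}\to\infty,\qquad
n\,|\beta_0^{(i)}-\beta_0^{(j)}|\to\infty\quad(i\ne j).
\end{equation}
Then, for any sequence of unit vectors $e$ with zero intercept coordinate,
\[
\Big(\sqrt m\,e^\top\big(\beta_n^{\mathrm{SF},(j)}-\beta^*\big)\Big)_{j=1}^J
\ \stackrel{D}{\to}\ 
\N\Big(0,\ \sigma^2\big\{(1-\varrho)\One_J\One_J^\top+\varrho I_J\big\}\Big),
\]
where $\One_J$ is the vector of ones. The second moments converge as well.
\end{theorem}

In the limit, each estimate is the sum of a common Gaussian term with variance $(1-\varrho)\sigma^2$ and a term of its own with variance $\varrho\sigma^2$. We call the latter the \emph{algorithmic variance}. The runs see identical observations in identical order and use no randomization, so this term comes only from their starting points.

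The second condition in \eqref{start} is sharp. If $n|z_0|\to0$, the probability that any observation separates two runs is at most $n|z_0|\sup f\to0$, and their limits coincide. Any perturbation of larger order than $1/n$ produces the full algorithmic variance.

\subsection{Averaging Runs on the Same Data}

The parallel interval of \citet{Zhu}, which \citet{Wei} apply to quantile regression, divides the data into $K$ streams and runs SSGD once on each. Theorem~\ref{thm3} suggests running it $J$ times on each stream. This needs no additional observations and multiplies time and memory by $J$.

\begin{corollary}[Parallel inference with repeated runs]\label{cor1}
Fix $K\ge2$ independent streams of length $n$, each satisfying the conditions of Theorem~\ref{thm3}. Let $Y_i$ be the mean of the $J$ estimates $e^\top\beta_n^{\mathrm{SF},(j)}$ on stream $i$. Then $\sqrt m(Y_i-e^\top\beta^*)$ has the limit $\N\big(0,\sigma^2(1-\varrho+\varrho/J)\big)$. The Student $t_{K-1}$ interval formed from $Y_1,\ldots,Y_K$ has asymptotically exact coverage for $e^\top\beta^*$.
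\end{corollary}

For normal errors the gain has a closed form. The offline benchmark in this case is $\tau(1-\tau)/f(0)^2=\pi/2$.

\begin{corollary}[Median regression with normal errors]\label{cor2}
Let $\tau=1/2$ and $\epsilon\sim\N(0,1)$. Then
\[
\frac{s_*^2}{1+s_*}=\frac{\pi\eta^2}{32},\qquad
\sigma^2=\frac\pi2(1+s_*),\qquad
\frac{1-\cos(\pi\varrho/2)}{\varrho}=\frac{s_*}{1+s_*}.
\]
For every $\eta>0$,
\[
\varrho\sigma^2\ge\frac8{\pi^2}\Big(\sigma^2-\frac\pi2\Big),\qquad (1-\varrho)\sigma^2<\frac{\pi}{\pi-2}.
\]
\end{corollary}

Thus more than $81\%$ of the variance that the constant learning rate adds to the offline benchmark is algorithmic. As $\eta\to\infty$, the variance of one run grows like $\pi^2\eta^2/64$, while the part common to all runs stays below $2.76$. A smaller learning rate also lowers the variance, but the burn-in required by \eqref{start} grows in proportion to $1/\gamma$.

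\begin{remark}[Scope]
Theorem~\ref{thm3} uses the rotation invariance of the design and concerns slopes only. It does not cover asymmetric problems with large $\eta$. Theorems~\ref{thm1} and~\ref{thm2} need neither Gaussian covariates nor symmetry.
\end{remark}

\section{Comparison with Reported Experiments}\label{sec5}

\citet{Wei} simulate the model of Corollary~\ref{cor2} with $K=6$ streams and discard the first tenth of each. Their Tables~2 and~4 give the standard deviation of the length of the $99\%$ interval to three significant digits. For total sample size $N$, the limit in Corollary~\ref{cor1} with $J=1$ predicts the value
\[
2\,t_{0.995,5}\,\sqrt{1-c_4^2}\,\frac{\sigma}{\sqrt{0.9N}}\approx\frac{2.480\,\sigma}{\sqrt{0.9N}},
\]
where $c_4\approx0.9515$ is the mean sample standard deviation of six standard normal variables.

\begin{table}[htbp]
\centering
\begin{tabular}{cccccccc}
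\toprule
&&&&&\multicolumn{3}{c}{Standard deviation of interval length}\\
\cmidrule(l){6-8}
$k$&$N$&$\gamma k$&$\sigma^2$&$\varrho$&Using $\pi/2$&Using $\sigma^2$&Reported\\
\midrule
$500$&$3\times10^6$&$1.0$&$2.146$&$0.219$&$0.00189$&$0.00221$&$0.00222$\\
$1500$&$10^7$&$1.5$&$2.503$&$0.308$&$0.00104$&$0.00131$&$0.00131$\\
\bottomrule
\end{tabular}
\caption{Corollary~\ref{cor2} evaluated at the designs of \citet{Wei}. The last column is taken from that paper.}\label{tab1}
\end{table}

Table~\ref{tab1} shows that the reported values agree with $\sigma^2$ and not with the fixed-dimension variance $\pi/2$. Averaging many runs would lower the two limiting variances to $1.675$ and $1.732$. We ran no new simulations. The reported experiments use one run per stream, so they check $\sigma^2$ but not $\varrho$.

\appendix

\section{Regularity and Balance Lemmas}

Assumptions~\ref{as1}--\ref{as2} are in force throughout. For points $\beta,\beta'$ and a fresh observation $\xi$, write
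\[
\Delta=\beta-\beta^*,\quad z=\beta-\beta',\quad \psi=\One\{y<x^\top\beta\}-\tau,\quad \chi=\psi-\psi',\quad \lambda=\PP(\chi\ne0).
\]
Primes refer to $\beta'$, and $\lambda_t$ is the value of $\lambda$ at $(\beta_t,\beta_t')$. Given $x$, a separation occurs when $\epsilon$ lies between $x^\top\Delta$ and $x^\top\Delta'$, and then $\chi=\operatorname{sign}(x^\top z)$. Since $w$ has a density, $v\pm\gamma w\ne0$ almost surely. Hence distinct runs almost surely remain distinct.

\begin{lemma}\label{lem1}
There is a ball $\K$ centered at $\beta^*$ such that the following hold.
\begin{enumerate}
\item[(i)] For all $\beta,\beta'$, we have $\chi x^\top z\ge0$, $\lambda\le C|z|$ and $\EE[|\chi||x|^2]\le C|z|$.
\item[(ii)] For $\beta,\beta'\in\K$, we have $\lambda\ge c|z|$ and $\EE[\chi x^\top z]\ge c|z|^2$. Under Assumption~\ref{as3} this holds on every ball, with $c$ depending on the ball.
\item[(iii)] For all $\beta$, we have $\EE[\psi x^\top\Delta]\ge c\min(|\Delta|^2,|\Delta|)$.
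\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\PP(\chi\ne0\mid x)\le\M_f|x||z|$. Choose $A$ such that $\EE[xx^\top\One\{|x|\le A\}]$ is positive definite, and give $\K$ the radius $r_0/A$. For $|x|\le A$ and $\beta,\beta'\in\K$,
\[
\PP(\chi\ne0\mid x)\ge f_0|x^\top z|\ge f_0(x^\top z)^2/(A|z|).
\]
This gives (ii). Under Assumption~\ref{as3}, the conditional density is bounded below on every bounded interval, uniformly over $|x|\le A$, so any ball can be used. For $\beta\in\K$, part (iii) is (ii) with $\beta'=\beta^*$. It extends to all $\beta$ because $\EE[\psi x^\top\Delta]/|\Delta|$ is nondecreasing along rays from $\beta^*$.
\end{proof}

\begin{lemma}\label{lem2}
For bounded starting points independent of the data, $\av\EE\min(|\Delta_t|^2,|\Delta_t|)\le C\gamma$. The occupation laws $n^{-1}\sum_{t<n}\PP((\beta_t,\beta'_t)\in\cdot)$ are tight, and their limit points are invariant for the pair.
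\end{lemma}

\begin{proof}
By Lemma~\ref{lem1}(iii),
\[
\EE|\Delta_{t+1}|^2\le\EE|\Delta_t|^2-2c\gamma\EE\min(|\Delta_t|^2,|\Delta_t|)+\gamma^2\EE|x|^2 .
\]
Summing over $t$ gives the bound and tightness. At each fixed point, $\T_\xi$ is almost surely continuous. The transition kernel of the pair therefore preserves bounded continuous functions, so limits of occupation laws are invariant.
\end{proof}

\begin{lemma}[Balance near the diagonal]\label{lem3}
Let $k\ge2$, $r>0$ and $z_0\ne0$. Put $h(z)=\One\{|v|\le r\}/|z|$ and $I(\beta,\beta')=\EE[|\chi|\,h(z-\gamma\chi x)]$. Then
\begin{equation}\label{flux}
\sum_{t<n}\EE[\lambda_th(z_t)]\le\frac1{|z_0|}+\sum_{t<n}\EE I(\beta_t,\beta_t'),
\qquad
I\le2\M_w\gamma^{-k}\int_{|v|\le r}\frac{dv}{|v|}=C\gamma^{-k}r^{k-1}.
\end{equation}
If $r\le\gamma$, then also $I\le C\gamma^{-k}r^{k-1}(|z|+|z|^2/\gamma)$.
\end{lemma}

\begin{proof}
We have
\[
I\le\sum_\pm\EE\Big[\frac{\One\{|v\pm\gamma w|\le r\}}{|v\pm\gamma w|}\min(1,\M_f|x||z|)\Big].
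\]
Condition on the other coordinates $x^\circ$ of $x$ and use the bound $\M_w$. Replacing the minimum by $1$ gives the first bound on $I$. If $r\le\gamma$, the indicator forces $|x|\le|x^\circ|+1+|z|/\gamma$, which gives the second. Since $z_t$ changes only at separations,
\[
\EE h(z_{t+1})=\EE h(z_t)-\EE[\lambda_th(z_t)]+\EE I(\beta_t,\beta_t').
\]
All terms are finite by induction, and summation proves \eqref{flux}.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

\begin{proof}
Suppose that $\sum_t\EE|z_t|<\infty$. By Lemma~\ref{lem1}(i), there are almost surely finitely many separations. Then $z_t$ is eventually constant and nonzero, which is a contradiction.

Let $\mathcal E_t=\{\beta_t,\beta'_t\in\K\}$. Outside $\mathcal E_t$, the larger of $|\Delta_t|$ and $|\Delta'_t|$ is at least the radius of $\K$ and at least $|z_t|/2$. Lemma~\ref{lem2} therefore gives
\begin{equation}\label{out}
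\av\EE[(1+|z_t|)\One_{\mathcal E_t^c}]\le C\gamma .
\end{equation}
By \eqref{diff} and Lemma~\ref{lem1},
\[
\EE|z_{t+1}|^2\le\EE|z_t|^2-2c\gamma\EE[|z_t|^2\One_{\mathcal E_t}]+C\gamma^2\EE|z_t|.
\]
Put $Q=\av\EE[|z_t|^2\One_{\mathcal E_t}]$. By \eqref{out} and Cauchy--Schwarz, $\av\EE|z_t|\le\sqrt Q+C\gamma$. Summing the last display yields $Q\le C\gamma(\sqrt Q+\gamma)$. Hence $Q\le C\gamma^2$ and $\av\EE|z_t|\le C\gamma$.

Now apply Lemma~\ref{lem3} with $r=\delta\gamma$. Use its second bound on $I$ inside $\mathcal E_t$ and its first bound outside. This gives
\[
\av\EE[\lambda_th(z_t)]\le C\gamma^{-k}r^{k-1}\big(\sqrt Q+Q/\gamma+\gamma\big)\le C\delta^{k-1}.
\]
On $\mathcal E_t$ we have $\lambda_th(z_t)\ge c\One\{|v_t|\le r\}$. Adding \eqref{out} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{appC}

In this appendix and the next, constants may depend on $\gamma$. The points with a given phase form a translate of $\gamma\ZZ\times\RR^k$. We call its planes \emph{layers}, and integrate over them with respect to $k$-dimensional Lebesgue measure. Let $\A$ be the set of pairs in adjacent layers, and let $\A_R=\A\cap\{|\beta|<R,|\beta'|<R\}$.

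\begin{lemma}\label{lem4}
Let $\nu$ be an invariant law of the pair under which the two points are distinct and have the same phase. Started from $\nu$, the pair visits $\A$ almost surely. Consequently,
\[
\varepsilon_\nu(\ell,R):=\PP_\nu\big((\beta_t,\beta_t')\notin\A_R\text{ for }0\le t\le\ell\big)\to0\qquad\text{as }\ell,R\to\infty .
\]
\end{lemma}

\begin{proof}
Let $p(\beta,\beta')$ be the probability of never visiting $\A$. If the points are distinct and lie in one layer, a separation has positive probability and leads to $\A$. If they are $j\ge2$ layers apart, a separation with $|w|$ sufficiently small has positive probability and leaves them $j-1$ layers apart. Hence $p<1$ $\nu$-almost everywhere. On the event of no visit, L\'evy's zero--one law gives $p(\beta_t,\beta_t')\to1$. By invariance, this event has probability at most $\nu(p>1-\delta)$ for every $\delta>0$. Let $\delta\to0$.
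\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By Lemma~\ref{lem2}, an invariant law exists, and it extends to a stationary solution. Fix any stationary solution. The sequence $(\mu_t)$ is stationary, and $\mu_{t+1}$ is the image of $\mu_t$ under $\T_{\xi_{t+1}}$. Draw $\beta_0'$ from $\mu_0$, independently of $\beta_0$ and of future data given $\G_0$, and run it on the same data. Given $\G_t$, the points $\beta_t$ and $\beta'_t$ are independent with law $\mu_t$. Thus $\nu=\EE[\mu_0\otimes\mu_0]$ is invariant for the pair.

\medskip\noindent\textbf{Step 1: the case $k=1$.}
We show that every invariant law with equal phases is carried by the diagonal. The diagonal and its complement are both absorbing, so otherwise there is an invariant law as in Lemma~\ref{lem4}. It gives positive mass to some $\A_R$. For $0<\delta<\gamma$, let $h(z)=\One\{\delta<|z|<\gamma\}/|z|$. By invariance and Lemma~\ref{lem1}(i),
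\begin{equation}\label{k1}
\EE[|\chi_1|h(z_1)]=\EE[\lambda_0h(z_0)]\le C .
\end{equation}
Take a pair in $\A_R$, labeled so that $z=(\gamma,v)$. For $|\tilde v|<\gamma$ and $w=(v-\tilde v)/\gamma$,
\[
x^\top z=\gamma+(v^2-v\tilde v)/\gamma\ge3\gamma/4 .
\]
So the values of $y$ that separate the pair fill an interval of length at least $3\gamma/4$, and each of them leads to the difference $(0,\tilde v)$. By Assumption~\ref{as3}, the left side of \eqref{k1} is at least $c\int_\delta^\gamma d\tilde v/\tilde v$. This is a contradiction for small $\delta$.

Applied to $\EE[\mu_0\otimes\mu_0]$, the claim shows that $\mu_0$ is a point mass. Applied to the limit points in Lemma~\ref{lem2}, it gives the rest of (i).

\medskip\noindent\textbf{Step 2: upper bound on the mass of a ball.}
From now on $k\ge2$. Lemmas~\ref{lem1}(ii) and~\ref{lem3} give, for distinct starting points and $r\le1$,
\begin{equation}\label{small}
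\av\PP(|z_t|<r,\ |\beta_t|<R)\le C_Rr^{k-1}.
\end{equation}
By the reverse Fatou lemma, \eqref{small} extends to random starting points that are independent of the data and almost surely distinct.

Let $\mu^{(t)}$ be the law of $\beta_0$ given $(\varphi_0,\xi_{-t+1},\ldots,\xi_0)$. By martingale convergence, $\mu^{(t)}\to\mu_0$ weakly almost surely, so $\EE[\mu^{(t)}\otimes\mu^{(t)}]\to\nu$. By stationarity, $\EE[\mu^{(t)}\otimes\mu^{(t)}]$ is the law at time $t$ of a pair started from two conditionally independent draws from $\mu^{(0)}$. These draws are almost surely distinct. Indeed, $\varphi_0$ is a function of $\beta_{-1}$, and the law of $\beta_0$ given $\beta_{-1}$ has no atoms. Since the event in \eqref{small} is open,
\begin{equation}\label{upper}
\EE\big[\mu_0(B(\beta_0,r))\One\{|\beta_0|<R\}\big]=\nu(|z|<r,\ |\beta|<R)\le C_Rr^{k-1}.
\end{equation}
Thus $\mu_0(B(\beta_0,r))/r^{k-1}$ is bounded in probability. Also, $\nu$ gives no mass to the diagonal, so Lemma~\ref{lem4} applies to it.

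\medskip\noindent\textbf{Step 3: cutting balances merging.}
An update cuts $\mu_0$ along a hyperplane and slides the two parts over each other. We measure both effects with a concave functional. Fix $r\le\gamma/4$ and $M>0$, and let
\[
g(a)=\frac{Ma}{M+a},\qquad \D(a,a')=g(a)+g(a')-g(a+a').
\]
Since $\D(a,a')=\int_0^a\int_0^{a'}2M^2(M+s+t)^{-3}\,ds\,dt$,
\begin{equation}\label{defect}
0\le\D(a,a')\le\min(a,a'),\qquad \D(a,a')\ge\frac{2aa'}{27M}\quad\text{if }a,a'\le M .
\end{equation}
Let $\omega_r$ be the volume of a $k$-dimensional ball of radius $r$. For a finite measure $\mu$ on the layers of one phase, set
\[
\Psi(\mu)=\omega_r^{-1}\int g\big(\mu(B(\zeta,r))\big)\,d\zeta,
\]
where $\zeta$ ranges over those layers. This functional is translation invariant. It is at most the total mass of $\mu$, because $\omega_r^{-1}\int\mu(B(\zeta,r))\,d\zeta$ equals that mass.

Write $\xi_1=(y,x)$. Let $\mu^+$ be the restriction of $\mu_0$ to $\{\beta:x^\top\beta>y\}$, and let $\mu^-=\mu_0-\mu^+$. Put $a(\zeta)=\mu_0(B(\zeta,r))$ and $a^\pm(\zeta)=\mu^\pm(B(\zeta,r))$. By \eqref{ssgd},
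\[
\mu_1\big(B(\zeta+\gamma\tau x,r)\big)=a^-(\zeta)+a^+(\zeta+\gamma x).
\]
Comparing $\Psi(\mu_0)$ and $\Psi(\mu_1)$ with $\Psi(\mu^-)+\Psi(\mu^+)$, we obtain
\begin{equation}\label{cutmerge}
\Psi(\mu_1)-\Psi(\mu_0)=
\underbrace{\omega_r^{-1}\!\int\D\big(a^-(\zeta),a^+(\zeta)\big)d\zeta}_{S_1}
-\underbrace{\omega_r^{-1}\!\int\D\big(a^-(\zeta),a^+(\zeta+\gamma x)\big)d\zeta}_{S_2}.
\end{equation}
The integrand of $S_1$ is at most $a(\zeta)$, and it vanishes unless the hyperplane $\{x^\top\beta=y\}$ meets $B(\zeta,r)$. That event has probability at most $2\M_fr\EE|x|$. Stationarity now gives
\begin{equation}\label{S2}
\EE S_2=\EE S_1\le Cr .
\end{equation}

To bound $S_2$ from below, note that $\zeta'=\zeta+\gamma x$ ranges over the layer above $\zeta$ as $w$ ranges over $\RR^k$. If
\[
x^\top\zeta+r|x|<y<x^\top\zeta+\gamma|x|^2-r|x|,
\]
then $a^-(\zeta)=a(\zeta)$ and $a^+(\zeta')=a(\zeta')$. This interval has length at least $\gamma/2$, since $|x|\ge1$. Change variables from $w$ to $\zeta'$ and use Assumption~\ref{as3} and \eqref{defect}. This gives
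\[
\EE[S_2\mid\G_0]\ge\frac{c_R}{M\omega_r}\iint a(\zeta)a(\zeta')\,\One\{a(\zeta)\le M,\ a(\zeta')\le M\}\,d\zeta\,d\zeta',
\]
where $\zeta,\zeta'\in B(0,R+\gamma)$ and $\zeta'$ lies one layer above $\zeta$.

Call $\beta$ \emph{light} at time $t$ if $\mu_t(B(\beta,2r))\le M$, and let $L_t$ be the event that $\beta_t$ and $\beta_t'$ are both light at time $t$. If $\beta$ is light at time $0$, then $a(\zeta)\le M$ for all $\zeta\in B(\beta,r)$. By Fubini's theorem and the symmetry of the pair, the double integral is at least $\frac12\omega_r^2\,\PP(L_0,(\beta_0,\beta_0')\in\A_R\mid\G_0)$. Together with \eqref{S2} and stationarity, this shows that for every $t\ge0$,
\begin{equation}\label{light}
\PP\big(L_t,\ (\beta_t,\beta_t')\in\A_R\big)\le C_RMr^{1-k}.
\end{equation}

\medskip\noindent\textbf{Step 4: lower bound on the mass of a ball.}
If the hyperplane of $\xi_{t+1}$ misses $B(\beta_t,2r)$, the whole ball moves with $\beta_t$, and so
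\[
\mu_{t+1}(B(\beta_{t+1},2r))\ge\mu_t(B(\beta_t,2r)).
\]
Outside an event of probability $C\ell r$, the event $L_\ell$ therefore implies $L_t$ for all $0\le t\le\ell$. Take $M=\delta r^{k-1}$. Conditional independence, Jensen's inequality and \eqref{light} give
\[
\PP\big(\mu_0(B(\beta_0,2r))\le\delta r^{k-1}\big)^2\le\PP(L_\ell)\le\varepsilon_\nu(\ell,R)+C\ell r+(\ell+1)C_R\delta .
\]
Let $r\to0$, then $\delta\to0$, and then $\ell,R\to\infty$. With Step~2, this proves $\mu_0(B(\beta_0,r))\asymp_\PP r^{k-1}$.

\medskip\noindent\textbf{Step 5: dimension.}
By \eqref{upper} and the Borel--Cantelli lemma, almost surely $\mu_0(B(\beta_0,2^{-j}))\le j^22^{-j(k-1)}$ for all large $j$. Hence
\[
\liminf_{r\to0}\frac{\log\mu_0(B(\beta_0,r))}{\log r}\ge k-1 .
\]
By Step~4 the ratio tends to $k-1$ in probability, and so almost surely along a subsequence. The lower limit thus equals $k-1$. Since $\beta_0$ has conditional law $\mu_0$, almost surely this holds at $\mu_0$-almost every point. A finite Borel measure whose lower local dimension equals a constant almost everywhere is carried by a set of that Hausdorff dimension, and vanishes on Borel sets of smaller dimension \citep[Propositions 10.2--10.3]{Fal}.
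\end{proof}

\section{Proof of Proposition \ref{prop1}}

\begin{proof}
With $\xi_{t+1}=(y,x)$, the densities satisfy
\begin{equation}\label{dens}
p_{t+1}(\zeta+\gamma\tau x)=p_t(\zeta)\One\{x^\top\zeta\le y\}+p_t(\zeta+\gamma x)\One\{y<x^\top\zeta+\gamma|x|^2\}.
\end{equation}
In particular, $p_t(\beta_t)$ is nondecreasing in $t$. Square \eqref{dens} and integrate. The expected cross term is at most $2\M_w\gamma^{-k}$, so $\EE p_n(\beta_n)=\EE\int p_n^2\le Cn$. This is the upper bound.

Let $\beta'_0$ be an independent copy of $\beta_0$, and now let $L_t=\{p_t(\beta_t)\le M,\ p_t(\beta_t')\le M\}$. These events decrease in $t$. With $g$ and $\D$ as in Appendix~\ref{appC}, equation \eqref{dens} gives
\[
\int g(p_t)-\int g(p_{t+1})=\int\D\big(p_t(\zeta),p_t(\zeta+\gamma x)\big)\One\{0\le y-x^\top\zeta<\gamma|x|^2\}\,d\zeta .
\]
As in Step~3, the expectation of the right side is at least $c_RM^{-1}\PP(L_t,(\beta_t,\beta_t')\in\A_R)$. Since $0\le\int g(p_t)\le1$, these probabilities sum over $t$ to at most $C_RM$.

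Let $H(\beta,\beta')$ be the probability that the pair started at $(\beta,\beta')$ avoids $\A_R$ at times $0,\ldots,\ell$. On $L_n$, each window $[t,t+\ell]\subset[0,n]$ either contains no visit to $\A_R$ or contains a visit at a time $s$ for which $L_s$ holds. Averaging over the windows gives
\begin{equation}\label{win}
\PP(p_n(\beta_n)\le M)^2\le\PP(L_n)\le\frac1{n-\ell}\sum_{t<n-\ell}\EE H(\beta_t,\beta_t')+\frac{(\ell+1)C_RM}{n-\ell}.
\end{equation}
Take any sequence $n\to\infty$ and any $M=o(n)$. Along a subsequence the occupation laws converge to an invariant law $\nu$ with equal phases. By \eqref{small}, $\nu$ gives no mass to the diagonal. Among pairs with equal phases, $\A_R$ is open, so $H$ is upper semicontinuous. The upper limit of \eqref{win} is therefore at most $\varepsilon_\nu(\ell,R)$, which is arbitrarily small by Lemma~\ref{lem4}. Hence $\PP(p_n(\beta_n)\le M)\to0$ whenever $M=o(n)$, which is the lower bound.
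\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{appE}

Here $k$ is large and constants do not depend on it. Let $F$ be the distribution function of $\epsilon$. Split $\Delta=(b,u)$ into intercept and slopes, put $s=|u|^2$, and regard $e$ as a unit vector in $\RR^k$. Define
\[
F_s(b)=\EE F(b+\sqrt sZ),\qquad a(b,s)=\EE f(b+\sqrt sZ),\qquad \kappa(b,s)=\tau^2+(1-2\tau)F_s(b).
\]
Then, using Gaussian integration by parts for the last identity,
\begin{equation}\label{mom}
\EE\psi=F_s(b)-\tau,\qquad \EE\psi^2=\kappa(b,s),\qquad \EE[\psi w]=a(b,s)u .
\end{equation}
The bounds of Lemma~\ref{lem1} that we need hold uniformly in $k$:
\begin{equation}\label{unif}
\EE[\psi x^\top\Delta]\ge c\min(|\Delta|^2,|\Delta|),\qquad
\lambda\le C|z|,\qquad \lambda\ge c_R|z|\ \text{ if }|\Delta|,|\Delta'|\le R .
\end{equation}
The first follows from $t(F(t)-\tau)\ge c\min(t^2,|t|)$ and the Paley--Zygmund inequality for the normal variable $x^\top\Delta$. The second follows from $\EE|x^\top z|\le|z|$. For the third, $\EE|x^\top z|\ge|z|/\sqrt3$. By Cauchy--Schwarz, the event $\max(|x^\top\Delta|,|x^\top\Delta'|)>4R$ contributes at most $|z|/\sqrt8$ to this expectation, and $f$ is bounded below on $[-4R,4R]$.

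\subsection{Moments and isotropy of one run}

Let $W=\exp\sqrt{1+|\Delta|^2}$ and $\hat u=u/|u|$, with any fixed unit vector used when $u=0$. Call a function of $\Delta$ \emph{radial} if it depends only on $(b,s)$.

\begin{lemma}\label{lem5}
Let $i\in\{1,2,3\}$.
\begin{enumerate}
\item[(i)] For $t\ge T_n$, we have $\EE W^i(\Delta_t)\le C$.
\item[(ii)] Let $Y(\hat u)$ be either $e^\top\hat u$ or $(e^\top\hat u)^2-1/k$. If $g$ is radial and $|g|\le W^i$, then
\[
\EE[g(\Delta_{t+j})Y(\hat u_{t+j})\mid\Delta_t]=g_j(\Delta_t)Y(\hat u_t),
\]
where $g_j$ is radial and $|g_j|\le C\exp(-c\gamma j)W^i$.
\item[(iii)] If $g$ is radial, $0\le g\le W^i$ and $t\ge T_n$, then $\EE[g(\Delta_t)(e^\top\hat u_t)^2]\le k^{-1}\EE g(\Delta_t)+k^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let a subscript $+$ denote the value after one step. By concavity of the square root,
\[
\log W_+\le\log W+\gamma U,\qquad U=\frac{-\psi x^\top\Delta+\gamma|x|^2/2}{\sqrt{1+|\Delta|^2}} .
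\]
Since $\gamma k$ is bounded, $\EE\exp|U|\le C$, and hence $\EE\exp(i\gamma U)\le1+i\gamma\EE U+C\gamma^2$. By \eqref{unif}, $\EE U\le-c$ when $|\Delta|$ exceeds a constant $R_0$. Therefore
\begin{equation}\label{drift}
\EE W_+^i\le(1-c\gamma)W^i+C\gamma\One\{|\Delta|\le R_0\}.
\end{equation}
Iterating and using \eqref{start} proves (i).

For (ii), let $w_\perp$ be the part of $w$ orthogonal to $\hat u$, and let $\vartheta$ be the angle between $\hat u$ and $\hat u_+$. The variables $\psi,b_+,s_+,\vartheta$ are functions of $(b,s)$ and $(\hat u^\top w,|w_\perp|,\epsilon)$. Given these, $\hat u_+=\hat u\cos\vartheta+\zeta\sin\vartheta$, with $\zeta$ uniform on the unit sphere of $\hat u^\perp$. Averaging $Y(\hat u_+)$ over $\zeta$ gives $Y(\hat u)$ times
\[
\cos\vartheta\qquad\text{or}\qquad\cos^2\vartheta-\frac{\sin^2\vartheta}{k-1},
\]
respectively. Both factors are at most $1-\frac12\sin^2\vartheta$ in absolute value. Thus $g_j$ is radial and
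\[
|g_{j+1}(\Delta)|\le\EE\big[|g_j(\Delta_+)|(1-\tfrac12\sin^2\vartheta)\big].
\]
Now $\sin^2\vartheta=\gamma^2\psi^2|w_\perp|^2/|u_+|^2$ and $|\psi|\ge\min(\tau,1-\tau)$. So $\EE\sin^2\vartheta\ge c\gamma$ when $|\Delta|\le R_0$. For a large constant $A$, \eqref{drift} gives
\[
\EE\big[(W^i_++A)(1-\tfrac12\sin^2\vartheta)\big]\le W^i+A-c\gamma W^i\le\Big(1-\frac{c\gamma}{1+A}\Big)(W^i+A).
\]
Induction on $j$ proves (ii). For (iii), apply (ii) from time $0$ with the second choice of $Y$. By \eqref{start}, $C\exp(-c\gamma T_n)W^i(\Delta_0)\le k^{-2}$ for large $k$.
\end{proof}

\subsection{The limiting geometry of two runs}

Fix two of the runs. Let $\langle\cdot\rangle$ denote expectation at a time drawn uniformly from $\{T_n,\ldots,n\}$. For a function $\phi$ of the pair, let $\LL\phi$ be its expected one-step increment divided by $\gamma$. If $\phi$ has polynomial growth in $(|\Delta|,|\Delta'|)$, then telescoping, Lemma~\ref{lem5}(i) and \eqref{start} give
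\begin{equation}\label{tele}
\langle\LL\phi\rangle=O\big(1/(\gamma m)\big)\to0 .
\end{equation}

\begin{lemma}\label{lem6}
The solutions of \eqref{fix1} and \eqref{fix2} exist and are unique. Under $\langle\cdot\rangle$, we have $(b,s)\to(b_*,s_*)$ and $\lambda\to D(\theta_*)$ in probability.
\end{lemma}

\begin{proof}
Lemma~\ref{lem5}(i) supplies tightness and uniform integrability throughout.

\medskip\noindent\textbf{Step 1: one run.}
The increments of $b$ and $s$ are $-\gamma\psi$ and $-2\gamma\psi w^\top u+\gamma^2\psi^2|w|^2$. Each is of order $\gamma(1+|\Delta|)$ in every $L^p$, and $\gamma|w|^2\to\eta$ in $L^2$. Let $\phi(b,s)$ be twice continuously differentiable, with derivatives of polynomial growth. By \eqref{mom}, \eqref{tele} and Taylor's theorem, every limit law $\nu$ of $(b,s)$ satisfies
\begin{equation}\label{inv}
\int\nabla\phi^\top X\,d\nu=0,\qquad X(b,s)=\big(\tau-F_s(b),\ \eta\kappa(b,s)-2s\,a(b,s)\big).
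\end{equation}
The zeros of $X$ are exactly the solutions of \eqref{fix1}.

In case (a), $F_s(b)-1/2$ has the sign of $b$, so the choice $\phi=b^2$ shows that $b=0$ $\nu$-almost surely. Here $\kappa=1/4$, and
\[
s\,a(0,s)=\sqrt{s/(2\pi)}\;\EE\exp\{-\epsilon^2/(2s)\}
\]
increases strictly from $0$ to $\infty$. So $s_*$ exists and is unique, and $\phi=(s-s_*)^2$ shows that $s=s_*$.

In case (b), \eqref{unif} gives
\[
\nabla(b^2+s)^\top X=-2\EE[\psi x^\top\Delta]+\eta\kappa<0\qquad\text{if }b^2+s>C_1\eta,
\]
for a constant $C_1$ and all small $\eta$. Taking $\phi=(b^2+s-C_1\eta)_+^3$ shows that $\nu$ is carried by the convex set $\mathcal U=\{s\ge0,\ b^2+s\le C_1\eta\}$. All zeros of $X$ lie in $\mathcal U$ as well. A zero exists for small $\eta$, because along the continuous curve $F_s(b)=\tau$ the function $2s\,a(b,s)$ starts at $0$ and becomes positive. By the heat equation for $F_s$ and $a$, the Jacobian of $X$ on $\mathcal U$ is
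\[
\begin{pmatrix}-f(0)&-f'(0)/2\\0&-2f(0)\end{pmatrix}+O(\sqrt\eta).
\]
Choose a large $A$ and then a small $\eta_0$. Then $-X$ is strongly monotone on $\mathcal U$ in the inner product with weights $(1,A)$. So the zero is unique, and $\phi=(b-b_*)^2+A(s-s_*)^2$ in \eqref{inv} shows that $\nu$ is the point mass there.

\medskip\noindent\textbf{Step 2: two possible angles.}
Let $v=u-u'$ and $q=|v|^2$. The probability $\lambda$ is a continuous function of $(b,b',s,s',q)$ that does not depend on $k$. Suppose that $b=b'=b_*$ and $s=s'=s_*$, and write $q=2s_*(1-\cos\theta)$ with $\theta\in[0,\pi]$. The derivative of a bivariate normal distribution function in the correlation is its density \citep{Pla}. It follows that a level $h$ lies between two standard normal variables with correlation $\cos\theta$ with probability $\pi^{-1}\int_0^\theta\exp\{-h^2/(1+\cos t)\}dt$. Hence $\lambda=D(\theta)$.

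Put $\Gamma(\theta)=D(\theta)-2\tau(1-\tau)(1-\cos\theta)$. The function $D$ is concave with $D(0)=0$ and $D'(0)>0$. So $\Gamma$ is strictly concave on $[0,\pi/2]$ and positive just to the right of $0$. Let $P=\PP(\epsilon<b_*+\sqrt{s_*}Z\mid\epsilon)$, which is nonconstant with mean $\tau$. Then $D(\pi/2)=2\EE[P(1-P)]<2\tau(1-\tau)$. For $\theta\in[\pi/2,\pi]$,
\[
D(\theta)\le\frac{2\theta}\pi D(\pi/2)\le(1-\cos\theta)D(\pi/2),
\]
so $\Gamma<0$ there. Thus $\Gamma$ has a unique positive zero $\theta_*<\pi/2$. It is positive on $(0,\theta_*)$ and negative on $(\theta_*,\pi]$. Put $q_*=2s_*(1-\cos\theta_*)$.

The increment of $q$ is $-2\gamma\chi w^\top v+\gamma^2|\chi||w|^2$. Its second moment is at most $C\gamma^2(1+q)$, and by \eqref{mom},
\[
\LL q=-2v^\top\{a(b,s)u-a(b',s')u'\}+\eta\lambda+o(1).
\]
At the limiting values from Step~1, this equals $-2a_*q+\eta D(\theta)=\eta\Gamma(\theta)$. Apply \eqref{tele} to $(q-q_*)^2$. Under any limit law, $(q-q_*)\Gamma(\theta)$ has mean zero. It is nonpositive and vanishes only at $q=0$ and $q=q_*$. So along a subsequence the law of $q$ converges to a law with some mass $p$ at $0$ and mass $1-p$ at $q_*$. It remains to show that $p=0$.

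\medskip\noindent\textbf{Step 3: very small distances.}
Apply Lemma~\ref{lem3} with $r=\gamma\sqrt k/2$ and $\M_w=(2\pi)^{-k/2}$. The unit ball of $\RR^k$ has volume at most $(2\pi\mathrm e/k)^{k/2}$, where $\mathrm e=\exp(1)$. So $I\le4r^{-1}(\mathrm e/4)^{k/2}\to0$. By \eqref{unif}, \eqref{flux} and \eqref{start},
\[
c_R\big\langle\One\{|v|\le r,\ |\Delta|\le R,\ |\Delta'|\le R\}\big\rangle\le\frac1{m|z_0|}+\frac{n+1}m\sup I\to0 .
\]
By tightness, $\langle\One\{|v|\le r\}\rangle\to0$.

\medskip\noindent\textbf{Step 4: repulsion from the synchronized state.}
Decompose $w=Z\hat v+w_\perp$ along the direction $\hat v$ of $v$. Then $|v_+|^2=A_1^2+A_2^2$, with $A_1=|v|-\gamma\chi Z$ and $A_2=\gamma|\chi||w_\perp|$. Since $(A_1^2+A_2^2)^{1/2}\ge A_1+A_2^2/(2|A_1|+A_2)$,
\[
\frac{|v_+|-|v|}\gamma\ge-\chi Z+\frac{|\chi|\,\gamma|w_\perp|^2}{2|v|+3\gamma|w|}.
\]
The event $\{|w_\perp|^2\ge k-k^{3/4},\ |w|\le2\sqrt k\}$ fails with probability at most $2\exp(-c\sqrt k)$. Hence
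\begin{equation}\label{repel}
\LL|v|\ge-\EE[\chi Z]+(\eta-o(1))\,\frac{\big(\lambda-2\exp(-c\sqrt k)\big)_+}{2|v|+12r}.
\end{equation}
Here $\EE[\chi Z]=\hat v^\top\{a(b,s)u-a(b',s')u'\}$, and its absolute value is at most $\sqrt\lambda\le1$. So the right side of \eqref{repel} is always at least $-1$.

Let $(b,s)$ and $(b',s')$ tend to $(b_*,s_*)$. If $q\to q_*$, the right side of \eqref{repel} tends to
\[
-a_*\sqrt{q_*}+\frac{\eta D(\theta_*)}{2\sqrt{q_*}}=\frac{\eta\Gamma(\theta_*)}{2\sqrt{q_*}}=0 .
\]
If $q\to0$ with $|v|>r$, then $\lambda\to0$ and $\lambda\ge c|v|$ by \eqref{unif}. Since $r\asymp k^{-1/2}$, the lower limit of the right side is then at least a constant $c_1>0$. By Steps~1--3 and Fatou's lemma, $\liminf\langle\LL|v|\rangle\ge c_1p$. Comparison with \eqref{tele} gives $p=0$.
\end{proof}

\subsection{Martingale approximation}

\begin{proof}[Proof of Theorem \ref{thm3}]
For one run, put $a_t=a(b_t,s_t)$ and
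\[
M_{t+1}=\big(\One\{y_{t+1}<x_{t+1}^\top\beta_t\}-\tau\big)e^\top w_{t+1}-a_te^\top u_t .
\]
By \eqref{mom}, these are martingale differences, and their conditional fourth moments are bounded. Summing \eqref{ssgd} over $T_n\le t\le n$ gives
\begin{equation}\label{decomp}
\frac{a_*}{\sqrt m}\sum_te^\top u_t=-\frac1{\sqrt m}\sum_tM_{t+1}
+\frac{e^\top(u_{T_n}-u_{n+1})}{\gamma\sqrt m}-\frac1{\sqrt m}\sum_t(a_t-a_*)e^\top u_t .
\end{equation}
Lemma~\ref{lem5}(iii) gives $\EE(e^\top u_t)^2\le C/k$ for $t\ge T_n$. So the second term on the right has second moment at most $C/(\gamma^2mk)\to0$.

The summands of the third term are $g(\Delta_t)\,e^\top\hat u_t$, where $g=(a-a_*)\sqrt s$ is radial and $|g|\le CW$. By Lemma~\ref{lem5}(ii) and (iii), the expected product of the summands at times $t$ and $t+j$ is bounded in absolute value by
\[
C\exp(-c\gamma j)\,\EE\big[(|g|W)(\Delta_t)(e^\top\hat u_t)^2\big]
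\le C\exp(-c\gamma j)\big\{k^{-1}\EE(|g|W)(\Delta_t)+k^{-2}\big\}.
\]
The third term therefore has second moment at most $C(\gamma k)^{-1}\{\langle|g|W\rangle+k^{-1}\}$. This tends to zero by Lemmas~\ref{lem5}(i) and~\ref{lem6}.

It remains to compute the conditional covariances of the martingales. Given $w$, the means of $\psi^2$ and $|\chi|$ are $\tau^2+(1-2\tau)F(x^\top\Delta)$ and $|F(x^\top\Delta)-F(x^\top\Delta')|$. Deleting the components of $u$ and $u'$ along $e$ makes these means independent of $e^\top w$. It changes them by at most $C|e^\top w|(|e^\top u|+|e^\top u'|)$. Since $2\psi\psi'=\psi^2+\psi'^2-|\chi|$, we obtain
\[
\EE[M_{t+1}M'_{t+1}\mid\beta_t,\beta_t']=\frac{\kappa(b_t,s_t)+\kappa(b'_t,s'_t)-\lambda_t}2+R_t,\qquad \EE|R_t|\le Ck^{-1/2}.
\]
The same formula, with $\lambda_t=0$, gives the conditional variance of one run. We have $\kappa(b_*,s_*)=\tau(1-\tau)$ and $D(\theta_*)=2\tau(1-\tau)\varrho$. By Lemma~\ref{lem6}, the averaged conditional covariance matrix of the $J$ martingales converges in $L^1$ to
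\[
\tau(1-\tau)\big\{(1-\varrho)\One_J\One_J^\top+\varrho I_J\big\}.
\]
A martingale array that satisfies the conditional Lindeberg condition, and whose conditional variance tends in probability to a constant, is asymptotically normal with that variance \citep[Corollary 3.1 and the remarks following it]{HH}. The Lindeberg condition follows from the bounded fourth moments. Apply this result to linear combinations of the $J$ martingales. The other terms of \eqref{decomp} vanish in $L^2$, which proves both the limit law and the convergence of second moments.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor1}]
The limit of each $Y_i$ follows from Theorem~\ref{thm3}. The $Y_i$ are independent, so their $t$-statistic converges to $t_{K-1}$ by the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Here $b_*=0$ and $a_*=\{2\pi(1+s_*)\}^{-1/2}$, which gives the first two identities. In the limit, the residuals of two runs are jointly normal with correlation
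\[
\frac{1+s_*\cos\theta_*}{1+s_*}=1-\frac{\varrho s_*}{1+s_*}.
\]
Their signs differ with probability $\pi^{-1}$ times the arccosine of this number. That probability equals $D(\theta_*)=\varrho/2$, which gives the third identity. It follows that
\[
\frac{\varrho\sigma^2}{\sigma^2-\pi/2}=\frac{\varrho(1+s_*)}{s_*}=\frac{\varrho^2}{1-\cos(\pi\varrho/2)}\ge\frac8{\pi^2}.
\]
Let $H(\varrho)=\varrho-1+\cos(\pi\varrho/2)$. Then $1+s_*=\varrho/H(\varrho)$, and so
\[
(1-\varrho)\sigma^2=\frac\pi2\cdot\frac{\varrho(1-\varrho)}{H(\varrho)} .
\]
Since $H(0)=H(1)=0$, the ratio $H(\varrho)/\{\varrho(1-\varrho)\}$ is minus the second divided difference of $H$ at $0,\varrho,1$. It is strictly decreasing because $H'''>0$ on $(0,1)$, and its limit at $1$ is $-H'(1)=\pi/2-1$. Therefore $(1-\varrho)\sigma^2<\pi/(\pi-2)$.
\end{proof}

\end{document}
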